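\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pos}[1]{[#1]^+}
\newcommand{\tot}[1]{\bigl\langle #1\bigr\rangle}

\title{A Short Proof of a Better-than-$2$ Approximation for $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

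\begin{document}
\maketitle

\begin{abstract}
Buhai et al.\ recently gave a randomized polynomial-time
$1.95$-approximation for metric $k$-median. Their proof occupies two
papers. The known LP-rounding routes below $2$ are also long, and they
begin by moving the fractional solution onto a grid of constant width.

We prove the $1.95$ bound with one random process, applied directly to a
solution of the standard LP. One supermartingale shows that the process
opens $k+O(1)$ centers. A second shows that each client pays, in
expectation, at most $1.94$ times its LP cost. Apart from solving the LP,
the only outside ingredient is the reduction of Li and Svensson that
removes a constant number of surplus centers.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

An instance of metric $k$-median consists of clients $D$, facilities
$\bF$, a metric $d$ on $D\cup\bF$, and an integer $k\ge1$. A solution is
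a set $\bS\subseteq\bF$ of at most $k$ centers, and its cost is
\[
  \cost(\bS)=\sum_{j\in D}d(j,\bS),
  \qquad d(j,\bS)=\min_{i\in\bS}d(i,j).
\]
Let $\opt$ be the least cost of a solution. Approximating $\opt$ within a
constant below $1+2/e$ is NP-hard~\cite{JMS02}.

Constant ratios were obtained by LP rounding~\cite{CGTS02}, by Lagrangian
relaxation~\cite{JV01,JMS02} and by local search~\cite{AGK04}. Li and
Svensson~\cite{LS16} then showed that an algorithm may open $k+O(1)$
centers at almost no loss in the final ratio. The ratio $2+\eps$ was
reached by Cohen-Addad, Grandoni, Lee, Schwiegelshohn and
Svensson~\cite{CGL25} with a greedy algorithm, and again by Byrka, Guo,
Hu, Li, Wan and Wang~\cite{BGH26a} with iterative randomized rounding.

Both methods have since been pushed below $2$. Buhai et
al.~\cite{BCF26a,BCF26b} obtain $1.95$ from the greedy method. They
construct dual solutions for exponentially many factor-revealing LPs,
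adapt their algorithm to open $k+O(\log n)$ centers, and design a second
algorithm for stable instances. A manuscript of OpenAI~\cite{Ope26a}
obtains the optimal ratio $1+2/e+\eps$ from iterative rounding. It first
turns the LP solution into one whose entries are multiples of a constant,
then opens facilities in batches, and bounds the cost through an
inequality proved with polynomial certificates. Byrka et
al.~\cite{BGH26b} dispense with the batches and reach $1.9999$ by
combining two rounding algorithms, again after passing to a constant
grid. We ask how much of this is needed for the ratio $1.95$.

\subsection{Our Contribution}

We give a short proof of the main theorem of~\cite{BCF26a}.

\begin{theorem}
\label{thm:main}
Metric $k$-median admits a randomized polynomial-time approximation
algorithm with ratio $1.95$.
\end{theorem}

By the reduction of~\cite{LS16}, it suffices to round the standard
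relaxation, recalled in Section~\ref{sec:prelim}, as follows.

\begin{theorem}
\label{thm:round}
There are an absolute constant $s>0$ and a randomized polynomial-time
algorithm that turns any feasible solution $(x,y)$ of the standard LP
into a set $\bS^\star\subseteq\bF$ with
\[
  \Pr\bigl[\,|\bS^\star|\ge k+2+t\,\bigr]\le e^{-st}\quad(t\ge0),
  \qquad
  \E\,d(j,\bS^\star)\le1.94\sum_{i\in\bF}x_{ij}\,d(i,j)\quad(j\in D).
\]
\end{theorem}

The algorithm cuts $y$ into small tokens. It repeatedly opens the
facility of a random token and deletes tokens nearby. The proof has two
new points.

\begin{enumerate}[(i)]
\item \emph{No constant grid.} To keep the number of centers near $k$,
the random choices must be slightly biased. As explained
in~\cite[Section~1.4]{BGH26b}, the harm from a bias can accumulate over
many small deletions, and their grid serves to limit the number of these.
We choose a bias whose harm is paid for within each step. Tokens may then
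be polynomially small, and rounding each $y_i$ up is all the preparation
we need.

\item \emph{An elementary cost bound.} A client's potential is the minimum
of an explicit quadratic expression that does not depend on time. Its
analysis comes down to one short inequality, Lemma~\ref{lem:pair}.
\end{enumerate}

The remaining ideas come from earlier work. The open-and-delete process,
and the potential that ours modifies, are from~\cite{BGH26a}. Deletion
probabilities that taper with distance, a coefficient that depends on the
surviving mass, and paying for a client's far tokens with savings on its
near ones appear in~\cite{Ope26a}. Both~\cite{Ope26a} and~\cite{BGH26b}
keep tracking a client's near tokens after one of its own tokens opens.
Splitting large steps, biasing the rates, bounding the number of centers
by an exponential supermartingale, and minimizing the potential over
subsets are from~\cite{BGH26b}. Our ratio is weaker than that
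of~\cite{Ope26a}; the contribution is the shorter proof.

\subsection{Further Related Work}

\paragraph{Stable instances.}
A second manuscript of OpenAI~\cite{Ope26b} follows the approach
of~\cite{CGL25}, as do \cite{BCF26a,BCF26b}. It obtains the ratio
$2-\sigma$ for an absolute constant $\sigma>0$.

\paragraph{Facility location.}
Hajiaghayi, Mahdian and Mirrokni~\cite{HMM26} use LP rounding with
per-client potentials to treat metric facility location at its
approximation threshold. That problem has opening costs in place of a
hard bound on the number of centers.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the LP and the reduction, and
Section~\ref{sec:alg} describes the algorithm.
Section~\ref{sec:guarantee} derives both theorems from two lemmas, which
are proved in Sections~\ref{sec:count} and~\ref{sec:cost}.

\subsection*{AI Acknowledgment}

This paper, including its proofs, was written by an AI system. The proofs
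have not been formally verified.

\section{Preliminaries}
\label{sec:prelim}

Write $\pos{x}=\max\{x,0\}$ and $n=|D|+|\bF|$. We may assume that
$k\le|\bF|$ and, after discarding duplicates, that distinct facilities
are at positive distance.

\paragraph{The standard relaxation.}
The LP minimizes $\sum_{i,j}x_{ij}\,d(i,j)$ subject to
\[
  \sum_{i\in\bF}y_i\le k,\qquad
  \sum_{i\in\bF}x_{ij}=1\quad(j\in D),\qquad
  0\le x_{ij}\le y_i\le1\quad(i\in\bF,\ j\in D).
\]
Its optimal value $\lp$ is at most $\opt$.

\paragraph{Pseudo-approximations.}
A \emph{$c$-additive $\alpha$-approximation} returns, on every instance,
at most $k+c$ centers of cost at most $\alpha\cdot\opt$.

\begin{theorem}[Li and Svensson {\cite[Theorem~4]{LS16}}]
\label{thm:LS}
Given a $c$-additive $\alpha$-approximation $\mathcal A$ with $\alpha>1$,
and given $\eta>0$, one obtains an $(\alpha+\eta)$-approximation for
$k$-median that runs in $n^{O(c/\eta)}$ times the running time of
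$\mathcal A$.
\end{theorem}

The reduction calls $\mathcal A$ as a black box, on instances obtained by
removing facilities.

\section{Rounding Algorithm with Soft Neighborhoods}
\label{sec:alg}

Let $\delta\le1/10$ be the reciprocal of a large integer. It is an
absolute constant, fixed in Section~\ref{sec:potential}, and the
constants hidden in $O(\delta)$ are absolute and independent of it. Put
\[
  \eps=\delta^2,\qquad N=|\bF|/\delta .
\]
Given a feasible $(x,y)$, place $\lceil Ny_i\rceil\le N$ \emph{tokens} on
each facility $i$. A token has \emph{mass} $1/N$ and inherits the
distances of its facility. A \emph{state} $(\bS,\bA)$ consists of a
nonempty set $\bS$ of open facilities and the set $\bA$ of remaining
tokens. In each state, every token spreads at most one unit of weight
over the mass near it.

\begin{definition}[Soft neighborhoods]
\label{def:nbhd}
For $\rho\ge0$ let $\omega(\rho,0)=1$, and let
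$\omega(\rho,\ell)=\min\{1,\,5\pos{\rho/\ell-1}\}$ for $\ell>0$. The
\emph{radius} $\rho_u$ of a token $u\in\bA$ is the largest $\rho$ with
\[
  0\le\rho\le\frac{d(u,\bS)}{1+\delta}
  \qquad\text{and}\qquad
  \sum_{v\in\bA}\omega\bigl(\rho,d(u,v)\bigr)\le N .
\]
For $u,v\in\bA$ define
\begin{gather*}
  w_{uv}=\omega\bigl(\rho_u,d(u,v)\bigr),\qquad
  z_u=1-\frac1N\sum_{v\in\bA}w_{uv},\qquad
  K_v=\frac1N\sum_{u\in\bA}w_{uv},\\
  \lambda_v=1-\eps+\eps K_v,\qquad
  \mu_v=\min\{\lambda_v,\,1+2\eps\}.
\end{gather*}
\end{definition}

The sum that defines $\rho_u$ is continuous, nondecreasing and piecewise
linear in $\rho$, and it is at most $N$ at $\rho=0$. So $\rho_u$ exists
and can be computed in polynomial time. Note that $z_u\ge0$ and
$1-\eps\le\mu_v\le1+2\eps$.

\begin{algorithm}[H]
\caption{Rounding with Soft Neighborhoods}
\label{alg:round}
\textbf{Initialization:} $\bA$ is the set of all tokens, and $\bS$
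consists of one arbitrary facility.

\textbf{While $\bA\ne\emptyset$:} compute the quantities of
Definition~\ref{def:nbhd} and make one of the following $2|\bA|$ moves,
chosen with probability proportional to its rate.
\begin{itemize}
\item \emph{Open $v\in\bA$}, at rate $\lambda_v/N$. Add the facility of
$v$ to $\bS$ and delete $v$. Delete every other $u\in\bA$ independently
with probability $(\mu_v/\lambda_v)\,w_{uv}$.
\item \emph{Retire $u\in\bA$}, at rate $z_u$. Delete $u$.
\end{itemize}
\textbf{Output} the final set $\bS^\star$ of open facilities.
\end{algorithm}

Each move deletes a token, so there are at most $Nk+|\bF|$ moves and the
algorithm runs in polynomial time.

\subsection{Motivation for the Weights and Rates}

This subsection is informal and is not used in the proofs. With $\eps=0$,
every token opens at rate $1/N$ and is deleted at rate $1$. The quantity
$|\bS|+|\bA|/N$ then does not grow in expectation.

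\paragraph{The weights.}
Suppose a client has a unit of mass at distance $1$ and can otherwise be
served at distance $3$. If that mass is deleted all at once, the deletion
precedes an opening half of the time, and the client pays $2$ on average.
If the mass instead decays like $e^{-t}$, none of it opens with
probability $1/e$, and the client pays $1+2/e$. With tapered weights, an
opening near the edge of the neighborhoods deletes little. An opening
that deletes much lies well inside them, and so is closer to the client.

\paragraph{The rates.}
The factor $\lambda_v$ favors openings that delete much mass, and
$\mu_v/\lambda_v$ caps the expected mass deleted in one move. A careless
bias would be costly. Let a client sit on an isolated facility of mass
$1-p$. Its tokens retire at a rate equal to the missing mass, which grows
like $pe^t$, so the facility is lost with probability about $p$. Retiring
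$1+\eps$ times faster would raise this to about $p^{1/(1+\eps)}\gg p$.
We therefore never speed up retirements. We speed up only deletions
caused by an opening, and the opened facility is closer to the deleted
token than $\bS$ was, by a factor $1+\delta$. This pays for the speed-up.
An opening is slowed by at most $\eps\pos{1-K_v}$, which in the example
is only $\eps$ times the missing mass.

\subsection{Properties of the Weights}

\begin{observation}
\label{obs:w}
For all $u,v\in\bA$:
\begin{enumerate}[(a)]
\item if $w_{uv}>0$, then $d(u,v)\le(1-w_{uv}/6)\,\rho_u$;
\item $(1-w_{uv})\,\rho_u\le(1-w_{uv}+\frac1{20})\,d(u,v)$;
\item $(1+\delta)\rho_u\le d(u,\bS)$, with equality if $z_u>0$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $w=w_{uv}$. If $w>0$, then $(1+w/5)\,d(u,v)\le\rho_u$, and (a)
follows from $(1+w/5)(1-w/6)\ge1$. Part (b) is trivial for $w=1$. If
$w<1$, then $\rho_u\le(1+w/5)\,d(u,v)$, and (b) follows from
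$w(1-w)\le1/4$. Part (c) holds by continuity and the maximality of
$\rho_u$.
\end{proof}

\section{Approximation Guarantees}
\label{sec:guarantee}

The analysis consists of two lemmas about Algorithm~\ref{alg:round}. Put
$s=\eps^2/4$.

\begin{lemma}
\label{lem:count}
$\E\,e^{s|\bS^\star|}\le e^{s(k+2)}$.
\end{lemma}

\begin{lemma}
\label{lem:cost}
If $\delta$ is a small enough absolute constant, then
$\E\,d(j,\bS^\star)\le1.94\sum_i x_{ij}\,d(i,j)$ for every client $j$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:round}]
Theorem~\ref{thm:round} follows from the two lemmas and Markov's
inequality. Apply it to an optimal LP solution, and fix an integer $c$
with $e^{-s(c-2)}\le0.001$. By Markov's inequality again,
$\cost(\bS^\star)>1.945\,\lp$ has probability at most
$1.94/1.945<0.998$. So with probability at least $0.001$,
\[
  |\bS^\star|\le k+c\qquad\text{and}\qquad
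  \cost(\bS^\star)\le1.945\,\lp .
\]
Both conditions can be tested, and we repeat the rounding until they
hold. This is a $c$-additive $1.945$-approximation that is always correct
and takes expected polynomial time. Theorem~\ref{thm:LS} with
$\eta=0.004$ now yields at most $k$ centers of cost at most
$1.949\,\opt$, in expected polynomial time. Stopping after $10^4$ times
the bound on the expected time gives worst-case polynomial time and
failure probability at most $10^{-4}$.
\end{proof}

To bound the expected cost as well, return the $6$-approximation
of~\cite{JV01} upon failure. The expected ratio is then at most
$1.949+6\cdot10^{-4}<1.95$.

\paragraph{Drift.}
The \emph{drift} of a function of the state is the sum, over all moves,
of the rate of the move times the expected change it causes. This is a
positive multiple of the expected change in one iteration. The number of
iterations is bounded. Hence, if the drift is nonpositive in every state,
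the expected final value of the function is at most its initial value.

\section{Opening \texorpdfstring{$k+O(1)$}{k+O(1)} Centers}
\label{sec:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Consider
\[
  \Gamma=e^{s|\bS|}\,(1-s/N)^{-|\bA|}.
\]
Its final value is $e^{s|\bS^\star|}$. Its initial value is at most
$e^{s(k+2)}$, because $(1-s/N)^{-1}\le e^{s/(N-s)}$ and
$|\bA|\le Nk+|\bF|\le(k+1)(N-s)$. We show that its drift is nonpositive.

Deleting a token multiplies $\Gamma$ by $1-s/N$. By independence, opening
$v$ multiplies $\Gamma$ in expectation by at most
\[
  e^s\prod_{u\in\bA}\Bigl(1-\frac sN\cdot\frac{\mu_v}{\lambda_v}w_{uv}\Bigr)
  \le e^{s\xi_v},
  \qquad\text{where }\ \xi_v=1-\frac{\mu_vK_v}{\lambda_v}.
\]
We claim that
\begin{equation}
\label{eq:count}
  \lambda_v\bigl(e^{s\xi_v}-1\bigr)\le s(1-K_v).
\end{equation}
This suffices: the drift is then at most
$\frac{s\Gamma}{N}\bigl(\sum_v(1-K_v)-\sum_uz_u\bigr)$, which is $0$ by
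the definitions of $K_v$ and $z_u$.

To prove \eqref{eq:count}, omit the subscript $v$. Since
$\lambda\ge\eps K$ and $\mu\le2$, we have $|\xi|\le2/\eps$, so
$|s\xi|\le\eps/2$. Thus $e^{s\xi}-1\le s\xi(1+s\xi)$, and it is enough to
show that $\lambda\xi(1+s\xi)\le1-K$.
\begin{itemize}
\item If $K\le3$, then $\mu=\lambda\le2$, $\xi=1-K$ and
$\lambda=1-\eps\xi$. Hence
$\lambda\xi(1+s\xi)=\xi-(\eps-\lambda s)\xi^2\le\xi$.
\item If $K>3$, then $\mu=1+2\eps$ and
$\lambda\xi=1-\eps-(1+\eps)K\le(1+\eps)(1-K)<0$. Multiply by
$1+s\xi\ge1-\eps/2$ and use $(1+\eps)(1-\eps/2)\ge1$. \qedhere
\end{itemize}
\end{proof}

\section{Upper Bound on the Connection Cost}
\label{sec:cost}

We define a potential for one client, state three estimates, and deduce
Lemma~\ref{lem:cost} from them. The estimates are proved in
Sections~\ref{sec:inside}--\ref{sec:pair}.

\subsection{The Potential}
\label{sec:potential}

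Fix a client $j$. Write $b=d(j,\bS)$, and $d_u=d(j,u)$ for a token $u$.
For a set $\bT$ of at most $N$ tokens, let $m_\bT=|\bT|/N$,
$V_\bT=\frac1N\sum_{u\in\bT}d_u$, and
\[
  \phi(\bT,b)=(1+2\eps m_\bT)(1-m_\bT)\,b
  +\Bigl(1.69+\frac{m_\bT}4\Bigr)V_\bT .
\]
Thus $j$ is assigned fractionally to $\bT$, and the rest of its demand
goes to $\bS$. The term $m_\bT/4$ rewards gradual deletion, and the
factor $1+2\eps m_\bT$ pays for slowed openings. The potential is
\[
  \Phi=\min\bigl\{\phi(\bT,b):\ \bT\subseteq\bA,\ |\bT|\le N\bigr\}.
\]

Now fix a state and a minimizer $\bT$. Abbreviate
\[
  m=m_\bT,\qquad V=V_\bT,\qquad B=(1-m)b,\qquad
  a=1+2\eps m,\qquad h=1.69+m/4,
\]
so that $\Phi=aB+hV$ and $1\le a\le h\le2$. Angle brackets denote sums
over $\bT$ weighted by mass:
\[
  \tot{f_u}_u=\frac1N\sum_{u\in\bT}f_u,\qquad
  \tot{f_{uv}}_{u,v}=\frac1{N^2}\sum_{u,v\in\bT}f_{uv}.
\]
For example, $\tot{1}_u=m\le1$ and $\tot{d_u}_u=V$. For $u\in\bT$ put
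\[
  \sigma_u=1-\tot{w_{uv}}_v,\qquad
  r_u=\max\bigl\{\rho_u,\ \tfrac34(d_u+V)\bigr\},
  \qquad\text{and let}\quad R=\tot{\sigma_u}_u .
\]
Call a move \emph{inside} if it opens a token of $\bT$, and
\emph{outside} otherwise.

\begin{lemma}
\label{lem:inside}
The inside moves contribute to the drift of $\Phi$ at most
\[
  -(m-\eps R)\,aB+(1-hm)V
  -\tot{(1-w_{uv})\pos{d_v-2d_u}}_{u,v}+O(\delta)V .
\]
\end{lemma}

\begin{lemma}
\label{lem:outside}
The outside moves contribute to the drift of $\Phi$ at most
\[
  (m-\eps R)\,aB+\Bigl(\frac{(1-m)^2}8+2m-h\Bigr)V
  +\tot{(1-w_{uv})(r_u-d_u-V/4)}_{u,v}+O(\delta)V .
\]
\end{lemma}

\begin{lemma}
\label{lem:pair}
$\tot{(1-w_{uv})\bigl(r_u-d_u-V/4-\pos{d_v-2d_u}\bigr)}_{u,v}
\le\bigl(1.1\,m-m^2/4\bigr)V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Add the first two estimates and apply the third. The terms with $B$
cancel, and the drift of $\Phi$ is at most $(P(m)+O(\delta))V$, where
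\[
  P(m)=1+3.1\,m-\frac{m^2}4+\frac{(1-m)^2}8-(1+m)h
      =-0.565+0.91\,m-0.375\,m^2 .
\]
The polynomial $P$ increases on $[0,1]$ and $P(1)=-0.03$. Fix $\delta$ so
that the $O(\delta)$ term is at most $0.03$. Then the drift is
nonpositive in every state.

The final value of $\Phi$ is $\phi(\emptyset,b)=d(j,\bS^\star)$.
Initially facility $i$ holds at least $Nx_{ij}$ tokens. So the $N$ tokens
nearest to $j$ form a set $\bT$ with $m_\bT=1$ and
$V_\bT\le\sum_ix_{ij}\,d(i,j)$. Hence the initial value of $\Phi$ is at
most $1.94\sum_ix_{ij}\,d(i,j)$.
\end{proof}

\paragraph{The effect of one move.}
Suppose a move changes $b$ to $b'\le b$, and let $\bX\subseteq\bT$
contain all the deleted tokens of $\bT$. The new potential is at most
\[
  \phi(\bT\setminus\bX,b')
  =(a-2\eps m_\bX)(1-m+m_\bX)\,b'+(h-m_\bX/4)(V-V_\bX).
\]
Dropping the term $-2\eps m_\bX^2b'$, we see that the change $\Delta$ of
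$\Phi$ satisfies
\begin{equation}
\label{eq:step}
  \Delta\le(a-2\eps m_\bX)(1-m)\,b'-aB
  +\frac1N\sum_{u\in\bX}(ab'-hd_u)-\frac{m_\bX(V-V_\bX)}4 .
\end{equation}

\subsection{Inside Moves}
\label{sec:inside}

\begin{proof}[Proof of Lemma~\ref{lem:inside}]
Suppose $v\in\bT$ opens, so that $b'=\min\{b,d_v\}$. Put
$g_u=ad_v-hd_u$. Let $\bX$ consist of the deleted tokens of $\bT$
together with all $u\in\bT$ that have $g_u\le0$. Discarding nonpositive
terms from \eqref{eq:step} gives
\[
  \Delta\le a(1-m)(b'-b)+\frac1N\sum_{u\in\bX}g_u .
\]
A token $u$ with $g_u>0$ differs from $v$, so it lies in $\bX$ with
probability $(\mu_v/\lambda_v)w_{uv}$. All other terms on the right are
nonpositive and always present. Since $\lambda_v\ge\mu_v$,
\begin{align*}
  \lambda_v\,\E\Delta
  &\le\mu_v\Bigl(a(1-m)(d_v-b)+\tot{g_u-(1-w_{uv})\pos{g_u}}_u\Bigr)\\
  &=\mu_v\Bigl(-aB+ad_v-hV-\tot{(1-w_{uv})\pos{g_u}}_u\Bigr)\\
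  &\le-\mu_v\,aB+d_v-hV-\tot{(1-w_{uv})\pos{d_v-2d_u}}_u
     +O(\delta)(d_v+V).
\end{align*}
The last line uses $g_u\ge d_v-2d_u$ and the fact that $a$ and $\mu_v$
are within $2\eps$ of $1$. The contribution of the inside moves is
obtained by applying $\tot{\cdot}_v$, so it remains to show that
$\tot{\mu_v}_v\ge m-\eps R$. We have
$\mu_v\ge1-\eps+\eps\min\{K_v,1\}\ge1-\eps+\eps\tot{w_{uv}}_u$, and
therefore
$\tot{\mu_v}_v\ge m-\eps\bigl(m-\tot{w_{uv}}_{u,v}\bigr)=m-\eps R$.
\end{proof}

\subsection{Outside Moves}
\label{sec:outside}

\begin{proof}[Proof of Lemma~\ref{lem:outside}]
Let $\bX$ be exactly the set of deleted tokens of $\bT$. Using $b'\le b$
in the first term of \eqref{eq:step}, we get
\begin{equation}
\label{eq:out}
  \Delta\le\frac1N\sum_{u\in\bX}(ab'-G_u)+\frac{m_\bX V_\bX}4,
  \qquad\text{where }\ G_u=hd_u+V/4+2\eps B .
\end{equation}

\emph{Charging the deleted tokens.}
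Retiring a token outside $\bT$ gives $\Delta\le0$. Retiring $u\in\bT$
gives $\Delta\le\frac1N(ab-G_u+\delta d_u)$, since $1/N\le\delta$. Now
suppose $v\notin\bT$ opens, so that $b'$ equals $b_v=\min\{b,d_v\}$. The
tokens $u\in\bT$ are deleted independently with probabilities
$p_u=(\mu_v/\lambda_v)w_{uv}\le w_{uv}$. From
$p_up_{u'}\le(p_u^2+p_{u'}^2)/2$ and $m\le1$ we obtain
\[
  \E[m_\bX V_\bX]\le\tot{p_up_{u'}d_u}_{u,u'}+\tfrac1N\tot{p_ud_u}_u
  \le\tfrac12\tot{p_u^2(d_u+V)}_u+\delta\tot{p_ud_u}_u .
\]
Substituting this in \eqref{eq:out} yields
\[
  \lambda_v\,\E\Delta\le
  \tot{w_{uv}\,\mu_v\bigl(ab_v+w_{uv}(d_u+V)/8-G_u+\delta d_u\bigr)}_u .
\]
For $u\in\bT$, let $\pi_u$ be the largest of the following \emph{prices},
or $0$ if there is none:
\[
  ab\quad\text{if }z_u>0,\qquad\qquad
  \mu_v\bigl(ab_v+w_{uv}(d_u+V)/8\bigr)\quad
  \text{for }v\in\bA\setminus\bT\text{ with }w_{uv}>0 .
\]
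We have $z_u+\frac1N\sum_{v\in\bA\setminus\bT}w_{uv}=\sigma_u\le1$ and
$\mu_v\ge1-\eps$. So the outside moves contribute at most
$\tot{\sigma_u(\pi_u-(1-\eps)G_u)}_u+O(\delta)V$. Since $2(1-\eps)\ge a$,
this is at most
\begin{equation}
\label{eq:charge}
  \tot{\sigma_u(\pi_u-hd_u-V/4)}_u-\eps R\,aB+O(\delta)V .
\end{equation}

\emph{Two bounds on the prices.} We claim that
\begin{align}
  \pi_u&\le ab+\bigl(\tfrac18+O(\delta)\bigr)(d_u+V),\label{eq:p1}\\
  \pi_u&\le(1+O(\delta))(d_u+r_u).\label{eq:p2}
\end{align}
For the price $ab$, the bound \eqref{eq:p1} is clear. The bound
\eqref{eq:p2} holds because $z_u>0$ gives
$b\le d_u+d(u,\bS)=d_u+(1+\delta)\rho_u$ by Observation~\ref{obs:w}(c).

For the price of an opening $v$, write $w=w_{uv}>0$.
Observation~\ref{obs:w}(a) gives $b_v\le d_u+(1-w/6)\rho_u$. Hence
\[
  b_v+\frac w8(d_u+V)
  \le d_u+\Bigl(1-\frac w6\Bigr)\rho_u+\frac w6\cdot\frac34(d_u+V)
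  \le d_u+r_u ,
\]
which proves \eqref{eq:p2}. Moreover, Observation~\ref{obs:w}(c) gives
$(1+\delta)b_v\le(1+\delta)d_u+d(u,\bS)\le b+3d_u$. Together with
$b_v\le b$ and $\mu_v\le1+2\delta^2$, this yields
\[
  \mu_vb_v\le(1-2\delta)\,b_v+2\delta(1+\delta)\,b_v\le b+6\delta d_u ,
\]
which proves \eqref{eq:p1}. Note that the bias leaves no error
proportional to $b$.

\emph{Putting things together.}
In \eqref{eq:charge}, split $\sigma_u=(1-m)+\tot{1-w_{uv}}_v$. By
\eqref{eq:p1}, the first part contributes at most $O(\delta)V$ plus
\[
  (1-m)\Bigl(m\,ab+\frac{(1+m)V}8-hV-\frac{mV}4\Bigr)
  =m\,aB+\Bigl(\frac{(1-m)^2}8-(1-m)h\Bigr)V .
\]
For the second part use \eqref{eq:p2}. Its error term sums to
$O(\delta)V$, because $(1-w_{uv})\rho_u\le2(d_u+d_v)$ by
Observation~\ref{obs:w}(b). What remains is
\[
  \tot{(1-w_{uv})(d_u+r_u-hd_u-V/4)}_{u,v}
  \le(2-h)mV+\tot{(1-w_{uv})(r_u-d_u-V/4)}_{u,v}.
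\]
The lemma follows, since $-(1-m)h+(2-h)m=2m-h$.
\end{proof}

\subsection{The Pair Inequality}
\label{sec:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
For $u,v\in\bT$ let
\[
  Q_{uv}=(1-w_{uv})\bigl(r_u-d_u-V/4-\pos{d_v-2d_u}\bigr)
  -\frac{d_u+d_v}{20}.
\]
Since $\tot{(d_u+d_v)/20}_{u,v}=mV/10$, we must show that
$\tot{Q_{uv}}_{u,v}\le(m-m^2/4)V$.

If $r_u=\frac34(d_u+V)$, then $Q_{uv}\le V/2$. If $r_u=\rho_u$, then
Observation~\ref{obs:w}(b) and $d(u,v)\le d_u+d_v$ give
\[
  Q_{uv}\le(1-w_{uv})\bigl(d_v-\pos{d_v-2d_u}-V/4\bigr)
  \le\pos{\min\{d_v,2d_u\}-V/4}.
\]
Call $u\in\bT$ \emph{hard} if $r_u=\rho_u$ and $d_u\ge V/4$, and let
$p\le m$ be the mass of the hard tokens. If $u$ is not hard, the bounds
above give $Q_{uv}\le V/2$ for all $v$, so $\tot{Q_{uv}}_v\le V/2$. If
$u$ is hard, then
\[
  \tot{Q_{uv}}_v\le\tot{\pos{d_v-V/4}}_v\le V-pV/4,
\]
because the full amount $V/4$ is subtracted for every hard $v$.
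Altogether,
\[
  \tot{Q_{uv}}_{u,v}\le\Bigl(\frac{m-p}2+p-\frac{p^2}4\Bigr)V .
\]
The right side is nondecreasing in $p\in[0,1]$, and at $p=m$ it equals
$(m-m^2/4)V$.
\end{proof}

\begin{remark}
Any constant $A\in(1.675,1.69]$ can replace $1.69$ in the potential. The
polynomial $P$ is still increasing on $[0,1]$, and $P(1)=3.35-2A<0$. With
$\delta$, $c$ and the thresholds in Section~\ref{sec:guarantee} chosen
accordingly, the same proof gives every constant ratio above $1.925$.
\end{remark}

\end{document}
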